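# The Delay of Stable Channel Allocation by Carrier Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ users who must reach the stable allocation of $K=M+r$ orthogonal channels. The expected rates are i.i.d., each user knows only its own rates, and in each mini-slot a user can transmit on or sense one channel. Previous analyses of this task concern particular protocols. We determine the minimum delay over all protocols, up to a constant factor, for every $r\le M/\log^4M$. Without spare channels the delay is $\Theta(\sqrt{M/\log M})$ mini-slots. It rises to $\Theta(\sqrt M)$ at $r=\sqrt M$ and then falls, so adding channels can make stability slower to reach. The optimal order is attained by a new Pooled Sensing Allocation (PSA) algorithm. We also show that the allocation phase of the DSSL learning algorithm, whose length has been taken to be logarithmic in $M$, needs $(1-\pi/\sinh\pi+o(1))M$ rounds on average when $K=M$.

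## I. Introduction

We consider a band of $K=M+r$ orthogonal channels shared by $M$ users, where user $i$ has expected rate $\mu_{i,k}$ on channel $k$. Leshem, Zehavi and Yaffe [2] proposed allocating the channels by the stable matching of this matrix. Gafni and Cohen [1] developed the Distributed Stable Strategy Learning (DSSL) algorithm, which learns this matching over restless Markovian channels. DSSL repeatedly calls an *allocation phase*, in which the users compute the matching by carrier sensing, each tuned to one channel at a time.

Fast convergence of this phase is a main reason for choosing stability as the objective in [1], and the regret analysis there charges $O(\log M)$ slots to each call. We ask how long the phase must take, and how much spare channels help.

### A. Main Results

*a) A model for the allocation delay:* We draw the expected rates independently from a continuous distribution and reveal each row to its user. This separates allocation from estimation. Time is counted in mini-slots, each giving a user one busy/idle observation. Users may signal arbitrarily and help one another.

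*b) Algorithm development:* The expensive task for an unassigned user is to find which of its good channels are still free. Under PSA, the users jointly transmit a table of pooled tests on the free channels, one bit per channel. By choosing where to listen, a user can discard order $\log M$ candidates in one mini-slot.

*c) Performance analysis:* We prove that the delay of PSA, and the minimum delay over all protocols, have order

$$
\Psi(M,r)=\begin{cases}\sqrt{\dfrac{M}{\ln M}}+r\ln\dfrac{2M}{r^2},&0\le r\le\sqrt M,\\[3mm] \dfrac Mr\ln\dfrac{2r^2}{M},&\sqrt M<r\le \dfrac{M}{\ln^4M},\end{cases}\tag{1}
$$

where the term containing $r$ is zero at $r=0$.

The peak at $r=\sqrt M$ has a simple cause. Without spare channels, the set of free channels shrinks as a user descends its preference list. With spare channels this set never has fewer than $r$ elements, while the unluckiest users must descend to depth of order $(M/r)\log M$.

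We also find the limit law of the length of the DSSL allocation phase. For $K=M$, its mean is about $0.728M$ rounds.

### B. Related Work

Gonczarowski et al. [3] proved that stable matching with $n$ agents per side needs $\Omega(n^2)$ bits of communication for worst-case preferences. The closest result to ours is by Ashlagi, Braverman, Kanoria and Shi [4]. They showed that $\sqrt n$ bits per agent suffice in separable markets, up to logarithmic factors, and that some such markets require this order. We treat the i.i.d. common-utility market, measure parallel sensing time, and leave no logarithmic gap. The effect of spare channels near the peak of (1) is visible only at this precision. Almost stable matchings can be found much faster [5], [6]; here the matching must be exact.

Ahlberg, Deijfen and Sfragara [7] studied costs and ranks in the same random matching with $K=M$. We use their exponential representation of the greedy process, and a variant of the descending paths of Holroyd, Martin and Peres [8]. The random series in Theorem 3 also appears in schedule acquisition by slotted ALOHA [9].

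PSA uses Bloom filters [10], and its pooled tests are related to the disjointness protocol of Håstad and Wigderson [11]. The lower bound views a probe as an asymmetric exchange of messages, following Miltersen et al. [12]. Lemma 5 adapts the information argument of Bar-Yossef et al. [13] and Pătraşcu's lopsided disjointness bound [14]. We prove the version that we need.

## II. System Model and Problem Formulation

There are $M$ users and $K=M+r$ channels, with $0\le r\le M$. The entries of $U=\{\mu_{i,k}\}$ are i.i.d. with a continuous distribution function $H$. User $i$ knows $i,M,K,H$ and row $i$ of $U$.

Time is divided into synchronous *mini-slots*. In each one, every user selects one channel and either transmits or senses. A sensing user learns, without error, whether anyone transmits on that channel. A transmitting user learns nothing. The users may share random bits that are independent of $U$.

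### A. Notations

We write $[n]=\{1,\dots,n\}$, $\ell=\ln M$, $\tau=\sqrt{M/\ell}$, and

$$
\Phi(x,y)=\min\{x,y\}\,\ln\frac{2\max\{x,y\}}{\min\{x,y\}}.
$$

Changing $x$ and $y$ by bounded factors changes $\Phi$ by a bounded factor.

The *cost* of the pair $(i,k)$ is $c_{i,k}=-\ln H(\mu_{i,k})$. The costs are independent $\mathrm{Exp}(1)$ variables, and a lower cost means a higher rate.

Throughout, $M$ is sufficiently large and the constants in $O(\cdot)$ are absolute. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $M^{-\omega(1)}$.

### B. The Stable Allocation

A matching $S$ is stable if no user $i$ prefers to $S(i)$ a channel that is either unused or held by a user with a lower rate on it than $i$. The stable matching is unique, and is obtained greedily: scan the pairs by increasing cost, and accept a pair if its user and channel are both unmatched [2], [7]. The same holds when only some pairs are allowed. A user or channel is *free at level* $\theta$ if it is unmatched after all costs at most $\theta$ have been scanned.

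Sub-phase $S_1$ of the DSSL allocation phase is the parallel Gale–Shapley algorithm [15], which we call the *proposal process*. In each round, every unassigned user proposes to its best untried channel. Each channel keeps the best among its holder and its proposers. The process ends in $S$. We denote its number of rounds by $T_{\rm GS}$.

### C. The Objective

A protocol *succeeds* if every user $i$ outputs $S(i)$. Let $T^*(M,K)$ be the least number of mini-slots in which some protocol succeeds with probability at least $1/2$. Our objective is to determine its order.

## III. The Pooled Sensing Allocation (PSA) Algorithm

PSA performs the greedy scan in epochs, each covering a window of costs $(\theta,\theta+\Delta]$. Within an epoch, let $F$ be the set of channels free at $\theta$, and let

$$
A_i=\{k:\theta<c_{i,k}\le\theta+\Delta\}
$$

be the *candidates* of user $i$. In the *discovery phase*, every free user finds $A_i\cap F$. In the *matching phase*, the free users run the proposal process on these lists.

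Every step has a fixed length. A user that cannot finish a step in time records an *alarm*. Alarms are announced on channel 1 in one final mini-slot.

### A. Signalling primitives

In a *duplex step*, each user transmits on up to two channels and senses up to three. This takes $O(\ell)$ mini-slots. For each of the six transmit/sense combinations, each bit position and each bit value, the users whose index has that value transmit and the others sense. This works because any two indices differ in some bit.

In a *contention*, the contenders on a channel hold distinct strings of length $O(\ell)$. The bits are processed in order, one duplex step each. A contender transmits on a 1, and withdraws if it has a 0 and hears a transmission. Every listener learns the largest string in $O(\ell^2)$ mini-slots. Repeating without the previous winners *lists* the strings.

The *bid* of user $i$ for channel $k$ consists of the first $\lceil8\log_2M\rceil$ binary digits of $H(\mu_{i,k})$, followed by $i$ and $k$. A losing bidder whose digits equal the winner's records an alarm.

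Each channel has a fixed *monitor*, and each user monitors at most two channels. Monitors learn which of their channels are free in one duplex step, in which the matched users transmit on their own channels.

### B. Parameter setting

Let $R=\max\{r,M^{2/5}\}$, $\theta_0=0$, and $\theta_j=2^{j-1}/M$ for $j\ge1$. Let $J$ be the first index with $\theta_J\ge1/R$.

The *doubling epochs* have windows $(\theta_j,\theta_{j+1}]$, $0\le j<J$. For them we set $n=1/\Delta$. If $r>M^{2/5}$, there is also a *final epoch*, with $\theta=\theta_J$, $\Delta=5\ell/r$ and $n=r$. In every epoch, put

$$
\alpha=\frac{M\Delta}{\ell},\qquad \sigma=\min\{\alpha,n\},\qquad \rho=\frac{\max\{\alpha,n\}}{\sigma}.\tag{2}
$$

Thus $\Phi(\alpha,n)=\sigma\ln(2\rho)$. Typically there are $O(n)$ free channels and about $\alpha\ell$ candidates per user.

An epoch is *pooled* if $n\le M^{3/5}$. For a pooled epoch, put

$$
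N=\lceil\sigma\rceil,\quad d=\lceil6\rho\rceil+1,\quad w=\Big\lfloor\frac{2\ell}{5\ln(ed)}\Big\rfloor,\quad \Gamma=N+\frac{11\sigma\ell}{w}.
$$

Since $n\ge M^{2/5}$ and $\alpha n\in\{M/\ell,5M\}$, a pooled epoch satisfies

$$
\frac{M^{2/5}}{\ell}\le\sigma\le\sqrt{5M},\quad \rho\le M^{1/5}\ell,\quad 1\le w\le\ell,\quad \Gamma=O(\Phi(\alpha,n)).\tag{3}
$$

### C. The structure of the discovery phase

In an epoch that is not pooled, the matched users transmit on their own channels for $\lceil4\alpha\ell+\ell^2\rceil$ mini-slots, and each free user senses its candidates one by one.

A pooled epoch has four steps. All random maps below are shared, uniform and independent.

*1) Filtering.* This step is performed only if $\alpha>n$. Draw $\lceil\log_2\rho\rceil$ maps from $[K]$ to $[\lceil12n\rceil]$. Each map and each value gets one mini-slot on channel 1, in which the monitors of the free channels with that value transmit. A user discards any candidate that some map sends to an idle mini-slot.

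*2) Building the table.* Draw maps $B:[K]\to[N]$ and $g_1,\dots,g_w:[K]\to[dw]$. We call $B^{-1}(b)$ *block* $b$. The table has an entry $(b,s,Z)$ for every $b\in[N]$, $s\in[w]$ and $Z\subseteq[dw]$ with $|Z|\le w$. Its bit is 1 if some free channel $k$ in block $b$ has $g_s(k)\in Z$. The number of entries is at most

$$
Nw(ed)^w\le N\ell M^{2/5}\le M/3.
$$

We can therefore give each entry its own channel and two *servers*, one odd-indexed user and one even-indexed user, with no user serving twice.

For all $b$ in parallel, the monitors list the free channels of block $b$ on channel $b$, using $\lceil12\rho+\ell^2\rceil$ contentions. The servers for that block listen and compute their bits.

*3) Pooled sensing.* Each free user splits its candidates in each block into as few groups of size at most $w$ as possible. For a group $Q$ in block $b$, it reads the entries $(b,s,g_s(Q))$ for $s=1,\dots,w$. At the first 0, it discards $Q$ and moves to the next group.

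Each read takes one mini-slot. For $\lceil4\Gamma\rceil$ mini-slots, the odd servers with bit 1 transmit on their entries' channels while the even users read. The roles are then exchanged.

*4) Verification.* The matched users transmit on their own channels for $\lceil4\Gamma\rceil$ mini-slots. Each free user senses its remaining candidates one by one.

### D. The structure of the matching phase

The free users run $\lceil2\ell^2\rceil$ rounds of the proposal process on the lists $A_i\cap F$. Each round is one contention of bids, held on all channels in parallel. The resulting pairs become permanent.

**Algorithm 1 (PSA)**

1. For each doubling epoch, update the monitors, and run discovery and matching.
2. If $r>M^{2/5}$, do the same for the final epoch.
3. Otherwise, update the monitors and list the free channels on channel 1, using $\lceil6M^{2/5}\rceil$ contentions. Then hold $\lceil4M^{2/5}\rceil$ contentions on channel 1. In each, every free user bids for its best free channel, and the winning pair is matched.
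4. Any unmatched user records an alarm. Announce the alarms.

## IV. Delay Analysis

**Theorem 1.** *Let $r\le M/\ell^4$. PSA uses $O(\Psi(M,r))$ mini-slots. It succeeds whenever there is no alarm, and an alarm has probability at most $M^{-3}$.*

**Theorem 2.** *For every $\delta>0$ there is $c_\delta>0$ such that, for all large $M$ and all $r\le M/\ell^4$, every protocol that succeeds with probability at least $\delta$ uses at least $c_\delta\Psi(M,r)$ mini-slots.*

Consequently $T^*(M,M+r)=\Theta(\Psi(M,r))$. In particular,

$$
\frac{T^*(M,M+\lfloor\sqrt M\rfloor)}{T^*(M,M)}=\Theta\big(\sqrt{\log M}\big).
$$

**Theorem 3.** *Let $Y_0$ be the largest cost in $S$. For every $r\le M$, w.o.p.,*

$$
T_{\rm GS}=K(1-e^{-Y_0})+O(M^{3/4}\ell).\tag{4}
$$

*For $K=M$, the ratio $T_{\rm GS}/M$ converges in law to $1-\exp(-\sum_{s\ge1}E_s/s^2)$, where the $E_s$ are independent $\mathrm{Exp}(1)$ variables, and*

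$$
\mathbb E\,T_{\rm GS}=\Big(1-\frac{\pi}{\sinh\pi}\Big)M+O(M^{3/4}\ell).
$$

The proofs are given in the Appendix.

*Remark 1.* The random maps in PSA can be fixed in advance, by averaging over $U$. After an alarm, the users can fall back on the proposal process, whose at most $MK$ rounds add $o(1)$ rounds in expectation.

*Remark 2.* By Theorem 3, the logarithmic estimate that [1, Lemma 4] quotes from [2] does not apply to the allocation phase described in [1]. The affected regret term grows as $\log\log t$, so this correction does not change the order of that bound in $t$.

A different protocol cannot restore the estimate at $K=M$. A CSMA round with polynomially many backoff levels can be emulated bit by bit in $O(\ell)$ mini-slots, so $\Omega(\Psi/\ell)$ such rounds are necessary. Radios that sense the whole band at once, and backoffs of unlimited precision, are outside our model.

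## V. Conclusion

We determined the order of the delay needed to reach the stable allocation of a random rate matrix by single-channel sensing. At full load, pooled sensing reduces the delay from the linear order of the proposal process to the optimal $\sqrt{M/\log M}$. The optimal delay is not monotone in the number of channels: its order is largest when about $\sqrt M$ of them are spare.

## VI. Appendix

We prove two common lemmas and then the three theorems in order. If $X$ is binomial with mean at most $\mu$, then $\mathbb E2^X\le e^\mu$, and hence

$$
\Pr(X\ge2\mu+\ell^2)\le2^{-\ell^2}.\tag{5}
$$

### A. The greedy and proposal processes

Let $Y_m$ be the level at which the number of free users drops to $m$, with $Y_m=0$ for $m\ge M$.

**Lemma 1.** *Let $\theta$ be a constant or one of the $Y_m$. Given the positions and values of all costs at most $\theta$, the other costs are independent copies of $\theta+\mathrm{Exp}(1)$. Moreover,*

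$$
Y_m=\sum_{s=m+1}^M\frac{E_s}{s(s+r)}\tag{6}
$$

*with independent $\mathrm{Exp}(1)$ variables $E_s$. We have $\Pr(Y_m>4/m)\le e^{-m}$ for $m\ge1$, and $\Pr(Y_0>5\ell/r)\le M^{-4}$ for $r\ge1$.*

*Proof.* The first claim is memorylessness. When $s$ users are free there are $s(s+r)$ available pairs, which gives (6).

Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,

$$
\mathbb E e^{m^2Y_m/2}\le\exp\Big(m^2\sum_{s>m}s^{-2}\Big)\le e^m.
$$

Markov's inequality gives the first tail bound. For the second, $Y_0\le\sum_{s\le M}E_s/(sr)$, which has the law of the maximum of $M$ independent exponentials of rate $r$. ∎

A *chain* is a sequence of pairs with increasing costs, in which consecutive pairs share a user or a channel.

**Lemma 2.** *(a) If $e_T$ is proposed in round $T$, then there are proposals $e_1,\dots,e_T$ of increasing cost, with $e_t$ made in round $t$, such that each step is of one of two types:*

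- *Rejection: $e_t$ loses, and $e_{t+1}$ follows it in the same user's list.*
- *Displacement: $e_t$ wins and displaces a pair $h_t$, and $e_{t+1}$ follows $h_t$ in the displaced user's list.*

*In particular, $e_T$ ends a chain of length at least $T$.*

*(b) Consider a bipartite graph with at most $z\le6M$ vertices per side. Suppose that its edges are present independently with a common probability at most $p$, and have i.i.d. continuous costs. W.o.p., every chain has length less than $12zp+\ell^2$.*

*Proof.* A user proposing in round $t+1$ was rejected or displaced in round $t$. Tracing backwards gives the proposals in (a). In a displacement, $c(e_t)<c(h_t)<c(e_{t+1})$, so inserting the pairs $h_t$ gives a chain.

For (b), let $L=\lceil12zp+\ell^2\rceil$. The expected number of chains of length $L$ is at most

$$
z^2(2z)^{L-1}p^L/L!\le z(2ezp/L)^L\le z2^{-L}.\qquad∎
$$

### B. Proof of Theorem 1

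**Correctness.** Suppose there is no alarm. Then all listings are complete, and each contention of bids is won by the highest rate. Steps 1 and 3 never discard a free channel, and verification is exact. Hence discovery returns $A_i\cap F$. The matching phase returns the greedy matching of these pairs, which continues the scan to level $\theta+\Delta$. Line 3 of Algorithm 1 also continues the scan. All users are matched at the end, so the output is $S$.

**Probability of an alarm.** In the next two lemmas, $F$ refers to the true greedy process. It agrees with the algorithm up to the first alarm.

**Lemma 3.** *W.o.p., in every epoch and for every free user $i$,*

$$
|F|\le6n,\qquad |A_i|\le4\alpha\ell+\ell^2,\qquad |A_i\cap F|\le2\ell^2,\tag{7}
$$

*and the matching phase finishes in time.*

*Proof.* In the first epoch, $|F|=K\le2n$. In every other epoch, $\theta\ge1/n$ and $r\le n$, so Lemma 1 gives $|F|\le\lceil4n\rceil+r\le6n$ w.o.p.

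Given the costs at most $\theta$, the sizes $|A_i|$ and $|A_i\cap F|$ are binomial. Their means are at most $K\Delta\le2\alpha\ell$ and $6n\Delta\le30\ell$, respectively, so (5) gives (7). By Lemma 2, the proposal process takes at most $72n\Delta+\ell^2\le2\ell^2$ rounds. ∎

By (7), discovery finishes in time in every epoch that is not pooled.

**Lemma 4.** *In a pooled epoch, fix any sets satisfying (7). W.o.p. over the random maps, discovery finishes in time.*

*Proof.* Fix a free user $i$, and let $A'$ be its candidates after Step 1. By (3) and (7), $|A_i|\le5\alpha\ell$. If $\alpha\le n$, this is $5\sigma\ell$. Otherwise, given the images of $F$, each candidate outside $F$ survives filtering independently with probability at most $1/\rho$. The expected number of such survivors is at most $5\sigma\ell$. In both cases, (5) gives $|A'|\le11\sigma\ell$ w.o.p. The user therefore has at most $\Gamma$ groups.

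We have $|F|\le6\sigma\rho$. So a block contains on average at most $6\rho$ elements of $F$ and $11\ell$ elements of $A'$. By (5), w.o.p. the listing in Step 2 finishes, and no block contains more than $2\ell^2$ elements of $A'$.

Condition on $A'$ and on the values of $B,g_1,\dots,g_w$ on $A'$, with these bounds on $A'$ satisfied. At most $2\ell^2$ blocks meet $A'\cap F$, and their groups need at most $4\ell^5$ reads in total.

Let $Q$ be a group in any other block, and let $X$ be the number of free channels in that block. Then $X\sim\mathrm{Bin}(|F\setminus A'|,1/N)$. Each set $g_s(Q)$ occupies at most a fraction $1/d$ of $[dw]$. Given $B$, the $w$ entries for $Q$ are thus independent, and each is 0 with probability at least $(1-1/d)^X$. The expected number of reads for $Q$ is at most

$$
\mathbb E(1-1/d)^{-X}=\Big(1+\frac1{N(d-1)}\Big)^{|F\setminus A'|}\le\exp\frac{6\sigma\rho}{N(d-1)}\le e.
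$$

The total number of reads therefore has mean at most $e\Gamma+4\ell^5\le3\Gamma$. It is a function of the independent vectors $(B(k),g_1(k),\dots,g_w(k))$, $k\in F\setminus A'$, of which there are at most $6M^{3/5}$. Changing one vector affects at most two blocks, and so changes the total by at most $4\ell^3$. By McDiarmid's bounded differences inequality, the total exceeds $4\Gamma$ with probability at most

$$
\exp\Big(-\frac{2\Gamma^2}{96M^{3/5}\ell^6}\Big)=M^{-\omega(1)},
$$

because $\Gamma\ge M^{2/5}/\ell$. Hence Step 3 finishes.

A group that survives Step 3 has used $w$ reads and has at most $w$ members. So at most $4\Gamma$ candidates remain, and Step 4 finishes. A union bound over the users completes the proof. ∎

By Lemma 1, line 3 of Algorithm 1 finishes w.o.p., and the final epoch leaves a user unmatched with probability at most $M^{-4}$. Two entries of $U$ have the same bid digits with probability at most $\binom{2M^2}{2}M^{-8}\le2M^{-4}$. The total alarm probability is thus at most $M^{-3}$.

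**Delay.** Every epoch takes $O(\Phi(\alpha,n)+\ell^4)$ mini-slots:

- Matching takes $O(\ell^4)$.
- In a pooled epoch, Step 1 takes $O(\sigma\ln2\rho)$, Step 2 takes $O((\rho+\ell^2)\ell^2)=O(\sigma)$, and Steps 3 and 4 take $O(\Gamma)$.
- In any other epoch, $n/\alpha\ge M^{1/5}/5$, so $\alpha\ell=O(\Phi(\alpha,n))$.

There are $O(\ell)$ epochs, and $\ell^5=O(\Psi)$ in the stated range of $r$.

In a doubling epoch $\alpha=\tau^2/n$, so

$$
\Phi(\alpha,n)=\tau\,\frac{\ln(2x^2)}{x},\qquad x=\max\{n/\tau,\tau/n\}.
$$

From the second epoch on, $n$ halves each time, so these terms sum to $O(\tau)$. Each term is also $O(M/n)$ with $n\ge r$, so the sum is $O(M/r)$ when $r>\sqrt M$. In either case it is $O(\Psi)$.

The final epoch contributes $\Phi(5M/r,r)=O(\Psi)$. Line 3, when it is used, takes $O(M^{2/5}\ell^2)=O(\tau)$. ∎

### C. Proof of Theorem 2

We begin with a two-party problem. Let $0<p_1,p_2\le1/2$. Assign each element of $[v]$ independently to Alice or to Bob, with equal probabilities. Each element assigned to Alice enters her set $x$ with probability $p_1$. Each element assigned to Bob enters his set $y$ with probability $p_2$. These sets are disjoint. The *planted input* is obtained by adding one uniformly chosen element of $[v]$ to both.

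**Lemma 5.** *Suppose a public-coin protocol never accepts disjoint sets. Suppose Alice's sequence of messages has at most $e^{I_1}$ possible values, and Bob's at most $e^{I_2}$. Put $L_j=I_j/(p_jv)$. For $2<\lambda\le1/p_1$, the protocol accepts the planted input with probability at most*

$$
\frac{2L_1+1}{\ln(\lambda/2)}+2\lambda\sqrt{L_2}.\tag{8}
$$

*The same holds with the two parties exchanged.*

*Proof.* Fix the coins. Let $D$ record the assignment of the elements, let $x_k,y_k$ be the membership bits, and let $\Pi$ be the transcript on the unplanted input. Given $D$, all these bits are independent. Therefore

$$
\sum_kI(x_k;\Pi\mid D)\le I(x;\Pi\mid D)\le I(x;\Pi\mid y,D)\le I_1,\tag{9}
$$

and likewise for Bob.

Given $k$ and $D_{-k}$, let $P_{ab}$ be the law of the transcript when $(x_k,y_k)$ is set to $(a,b)$. The remaining inputs of the two parties are independent. The rectangle property of protocols then gives $P_{11}P_{00}=P_{10}P_{01}$ pointwise.

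Let $\bar P=p_1P_{10}+(1-p_1)P_{00}$ and $\tilde P=p_2P_{01}+(1-p_2)P_{00}$. Below, $\mathbb E$ averages over $D_{-k}$ and a uniform $k$. Write each mutual information in (9) as an average of divergences, and keep only the term $x_k=1$, which has probability $p_1/2$. Doing the same for Bob gives

$$
\mathbb E\,\mathrm{KL}(P_{10}\|\bar P)\le2L_1,\qquad \mathbb E\,\mathrm{KL}(P_{01}\|\tilde P)\le2L_2.
$$

By Pinsker's inequality and $p_2\le1/2$, the second divergence is at least $\frac12\mathrm{TV}(P_{00},P_{01})^2$. Hence

$$
\mathbb E\,\mathrm{TV}(P_{00},P_{01})\le2\sqrt{L_2}.\tag{10}
$$

Let $G$ be the set of transcripts with $P_{10}>\lambda P_{00}$. Then $\bar P(G)\le p_1+1/\lambda\le2/\lambda$. Data processing gives $\mathrm{KL}(P_{10}\|\bar P)\ge P_{10}(G)\ln(\lambda/2)-\ln2$, so

$$
\mathbb E\,P_{10}(G)\le\frac{2L_1+1}{\ln(\lambda/2)}.\tag{11}
$$

Outside $G$, the product identity gives $(P_{10}-P_{11})_+\le\lambda(P_{00}-P_{01})_+$. Thus

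$$
\mathrm{TV}(P_{10},P_{11})\le P_{10}(G)+\lambda\,\mathrm{TV}(P_{00},P_{01}).
$$

The protocol never accepts under $P_{10}$, so the left side bounds its acceptance probability under $P_{11}$. Averaging and using (10) and (11) gives (8). ∎

Now consider an allocation protocol with $T$ mini-slots and success probability at least $\delta$. We use two choices of parameters:

- **(I)** If $r\le\tau$, take $m=\lceil\tau\rceil$ and $\Delta=1/m$.
- **(II)** If $r\ge M^{2/5}$, take $m=\lceil M^{1/5}\rceil$ and $\Delta=\ell/(10r)$.

Set $n=m+r$, $p=1-e^{-\Delta}$ and $\zeta=mnp(1-p)^{n-1}$, and define $\alpha,\sigma,\rho$ by (2). Under either choice,

$$
m\Delta\le1,\quad M\Delta\ge\ell^5/10,\quad n=o(M),\quad \alpha n=O(M),\quad \zeta\to\infty.
$$

For the last property, $\zeta=\Theta(m)$ under (I), and $\zeta\ge M^{1/10-o(1)}$ under (II). We will show that, under either choice,

$$
T\ge c'_\delta\,\Phi(\alpha,n).\tag{12}
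$$

**Step 1: Finding a critical user.** Let $\theta=Y_m$, and define $F$ and $A_i$ as in Section III. Then $|F|=n$. Let $V_i=\{k:c_{i,k}>\theta\}$. Call user $i$ *critical* if it is free at $\theta$, $|A_i\cap F|=1$, and

$$
|V_i|\ge K/2,\qquad Kp/4\le|A_i|\le2Kp.\tag{13}
$$

W.o.p. (13) holds for all users. Indeed, $\theta\le4/m$ by Lemma 1, so (5) gives the bound on $|V_i|$. Given the costs at most $\theta$, we have $|A_i|\sim\mathrm{Bin}(|V_i|,p)$, and Chernoff bounds give the rest.

Consider the pairs of cost at most $\theta+\Delta$ between free users and free channels. By Lemma 1, they form an $m\times n$ random bipartite graph with edge probability $p$. The expected number of critical users is therefore at most $\zeta$.

Let $W$ be the number of isolated edges in this graph. Then

$$
\mathbb EW=\zeta(1-p)^{m-1}\ge\zeta/e.
$$

Two distinct edges sharing a vertex cannot both be isolated. For disjoint edges, the joint probability is $(1-p)^{-2}$ times the product of the marginals. Thus

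$$
\operatorname{Var}W\le\mathbb EW+\big((1-p)^{-2}-1\big)(\mathbb EW)^2=o\big((\mathbb EW)^2\big),
$$

and $W\ge\zeta/3$ with probability $1-o(1)$.

Every isolated edge belongs to $S$. So the expected number of critical users $i$ who output the element of $A_i\cap F$ is at least $(\delta-o(1))\zeta/3$. It follows that some fixed user $i$ satisfies

$$
\Pr(i\text{ outputs the element of }A_i\cap F\mid i\text{ is critical})\ge\delta/4.\tag{14}
$$

**Step 2: Separating this user from the others.** A *short column* is a column of the cost matrix with row $i$ deleted. Suppose $i$ is free at $\theta$ and $V_i=V$. Then $F\subseteq V$, and the scan up to $\theta$ uses no entry of row $i$ in $V$.

Permute the entries of row $i$ within $V$, and separately permute the short columns within $V$. This only relabels the scan up to $\theta$, so $\theta$ and $V$ are unchanged and $i$ remains free. For each fixed $V$, these permutations also preserve the law of the matrix.

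Let $\mathcal O$ consist of $V$ and the orbit of the matrix under these permutations. Given $\mathcal O$, the arrangements of the row entries and of the short columns are therefore independent and uniform. The set $A_i$ consists of the positions of certain row entries, and $F$ consists of the positions of certain short columns. The orbit determines which entries and columns these are.

Condition further on $i$ being critical. Then $(A_i,F)$ is uniform among the pairs of subsets of $V$ that have the prescribed sizes and exactly one common element. Given this pair, the two arrangements are independent and uniform among those consistent with it.

**Step 3: The reduction.** Set $v=\lfloor M/4\rfloor$, $p_1=Kp/(4v)$ and $p_2=n/v$. Both densities tend to zero.

On inputs $x,y\subseteq[v]$, Alice and Bob publicly sample $\mathcal O$ from its law given that $i$ is critical. Let $a$ be the size of $A_i$ that it prescribes. They also sample a uniform injection into $V$ of the disjoint union of $[v]$, a padding set of size $a$ for Alice, and a padding set of size $n$ for Bob. This is possible because $v+a+n=M/4+o(M)\le|V|$.

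Alice pads $x$ to size $a$. She arranges row $i$ uniformly, subject to $A_i$ being the image of the padded set. Bob pads $y$ to size $n$. He arranges the short columns uniformly, subject to $F$ being the image of his padded set. A party whose set is too large uses an arbitrary arrangement.

They now simulate the allocation protocol, with Alice playing user $i$ and Bob playing everyone else. In each mini-slot, Alice sends her action, one of $2K$ possibilities, and Bob returns one bit. At the end, Alice names the element of $x$ whose image is her output, if there is one. They accept if Bob confirms that it lies in $y$.

This protocol never accepts disjoint sets. It has $I_1\le(T+1)\ln(2K)$ and $I_2\le(T+1)\ln2$, so

$$
L_1=O\Big(\frac{T+1}{\alpha}\Big),\qquad L_2=O\Big(\frac{T+1}{n}\Big).\tag{15}
$$

Before planting, $|x|$ and $|y|$ are binomial with means $Kp/8$ and $n/2$, both tending to infinity. So on the planted input, $|x|\le Kp/4\le a$ and $|y|\le n$ with probability $1-o(1)$. For each such input, Step 2 shows that the simulated matrix has exactly the law of the cost matrix given that $i$ is critical. By (14), the acceptance probability is at least $\delta/4-o(1)$.

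**Step 4: Applying Lemma 5.** Suppose $T+1\le\varepsilon\sigma\ln(2\rho)$ for a fixed $\varepsilon\in(0,1)$. Take Alice as the first party if $\alpha\le n$, and Bob otherwise. By (15), the first party has $L=O(\varepsilon\ln2\rho)$ and the second has $L=O(\varepsilon\ln(2\rho)/\rho)$.

Choose $\lambda=2(2\rho/\varepsilon)^{1/4}$. This is admissible for large $M$, since $\rho\le M$ and the first party's density is $O(\sigma\ell/M)=O(\ell/\sqrt M)$. Then (8) gives

$$
\frac\delta4-o(1)\le O(\varepsilon)+\frac{4}{\ln(1/\varepsilon)}+O(\varepsilon^{1/4}).
$$

This is false when $\varepsilon$ is small enough in terms of $\delta$. Since $\Phi(\alpha,n)\to\infty$, (12) follows.

Choice (I) gives a lower bound of order $\tau$, and choice (II) gives one of order $\Phi(M/r,r)$. For $r<M^{2/5}$, the first has order $\Psi$. For $M^{2/5}\le r\le\tau$, both apply and their maximum has order $\Psi$. For $r>\tau$, the second has order $\Psi$. ∎

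### D. Proof of Theorem 3

Let $u(x)=1-e^{-x}$ and $\eta=\sqrt M\,\ell$. The Dvoretzky–Kiefer–Wolfowitz inequality says that an empirical distribution function of $K$ samples has uniform error above $\epsilon$ with probability at most $2e^{-2K\epsilon^2}$. Hence, w.o.p.,

$$
\big|\#\{k:c_{i,k}\le x\}-Ku(x)\big|\le\eta\quad\text{for all }i\text{ and }x.\tag{16}
$$

**Lower bound.** The user matched at cost $Y_0$ proposes to every channel that costs it at most $Y_0$, and makes at most one proposal per round. So $T_{\rm GS}\ge Ku(Y_0)-\eta$.

**Upper bound.** Let $\theta=M^{-1/4}$ and $t_0=\lceil12K\theta+\ell^2\rceil=O(M^{3/4})$. By Lemma 2, w.o.p. no proposal of cost at most $\theta$ is made in round $t_0$ or later. Every pair of $S$ is proposed and never rejected or displaced. So from round $t_0$ on, the channels matched in $S$ at cost at most $\theta$ are held by their final owners. By Lemma 1, w.o.p. at most $m=\lceil4/\theta\rceil$ other channels are used by $S$.

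Assume $T=T_{\rm GS}\ge t_0$, and take the proposals $e_{t_0},\dots,e_T$ from Lemma 2(a). A channel that is once held stays held, so each displacement among them occurs on one of those $m$ channels. No two occur on the same channel: after $e_t$ wins, its channel rejects every costlier proposal. There are thus at most $m$ displacements.

They cut the sequence into at most $m+1$ runs, each consisting of consecutive entries in one user's list. By (16), a run with first cost $x$ and last cost $y$ has length at most $K(u(y)-u(x))+2\eta+1$. The intervals $[x,y]$ are disjoint. They lie in $[0,Y_0]$, because no user proposes beyond its stable channel. Summing over the runs gives

$$
T_{\rm GS}\le t_0+Ku(Y_0)+(m+1)(2\eta+1),
$$

which proves (4).

For $K=M$, the limit law follows from (4) and (6). Since $T_{\rm GS}\le MK$ always, we may also take expectations in (4). Finally, by Euler's product formula,

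$$
\mathbb Ee^{-Y_0}=\prod_{s=1}^M\Big(1+\frac1{s^2}\Big)^{-1}=\frac{\pi}{\sinh\pi}+O(1/M).\qquad∎
$$
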